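# Making Reward Poisoning Futile: Optimal Deterrence of Unknown Attackers in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated reward poisoning in the model of Nika, Singla and Radanovic (2023). In each of $T$ rounds, an attacker with an unlimited budget rewrites the reward function of an MDP, the learner deploys a policy, and clean feedback arrives afterwards. Existing defenses for this model must know how the attack works, and they compete with a benchmark that can itself lose $\Omega(T)$. We show that a learner that knows neither the attack nor its target can compete with an oracle that sees every true reward, provided that the attacker does not lose much by attacking. When the true reward is revealed after each round, we give a polynomial-time defense under which each action is prescribed in each state *exactly the same number of times for every attack*. Its gap to the oracle is at most linear in the attacker's own loss, plus $O(|A|^2\log T)$, and this additive term is optimal. When only the score of the deployed policy is revealed, the optimal rate is $\Theta(T/\log T)$. The gap becomes linear if score feedback is combined with deterministic policies, or if the attacker is myopic.

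## 1 INTRODUCTION

A reward-poisoning attacker edits the reward function on which a learner is trained, so that the learner adopts a target policy (Ma et al., 2019; Rakhsha et al., 2021). With an unlimited budget, the attacker can erase all information about the true reward. Defenses for this regime have therefore relied on knowing the map that produces the poisoned reward and partly inverting it (Banihashem et al., 2021).

Nika et al. (2023) turned this problem into a repeated game with changing rewards and delayed clean feedback. Their defender tunes a parametric defense online. Against an oracle that plays optimally for each true reward, its cumulative gap in adversarial environments is $\Delta^{opt}+\tilde O(\sqrt T)$. Here $\Delta^{opt}$ is the gap of the best parameter, which can be linear in $T$. They also show that defenses ignorant of the attack model can be forced into linear regret. As future work, they propose letting the defender move first.

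We ask whether the oracle itself can be matched without knowledge of the attack. Two features of their model make this conceivable: the attacker pays for poisoning, and the learner eventually receives clean feedback. The learner can therefore try to take back later whatever the attacker gained. There are two obstacles. The target is unknown, so a punishment for one attacker is a gift to another. Also, a lie about two nearly tied actions costs almost nothing, so the learner cannot afford an expensive response to every lie.

We overcome both obstacles and determine the optimal rate under the two kinds of reward feedback that Nika et al. consider. Their negative result is not contradicted, because its attacker is not required to benefit from attacking.

### 1.1 Our Contributions

We let the defender commit to its whole algorithm. We then bound its gap to the oracle in terms of the attacker's regret for not having left the rewards alone.

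- **Exact immunity.** With full feedback, our defense *Ledger* makes the sum of the deployed policies independent of the attack. Poisoning is then a strict loss for every target and every positive price of poisoning. The gap is at most linear in that loss, plus $O(|A|^2\log T)$ (Theorem 1).
- **A matching lower bound.** In one-state problems we determine the optimal additive term up to a universal constant, jointly in $T$, $|A|$ and the price of poisoning (Theorem 2).
- **The rate $T/\log T$.** If the learner observes only the true score of its own policy, the oracle can still be matched on average in every MDP (Theorem 3). The rate $T/\log T$ cannot be improved, even against best-responding attackers (Theorem 4).
- **Limits.** The gap is linear under score feedback with deterministic policies, and under any feedback against attackers that minimize external regret (Propositions 1 and 2).

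| Feedback after each round | Optimal additive term | Results |
|---|---|---|
| True reward function | $\Theta(\log T)$ | Theorems 1, 2 |
| True reward function with probability $1/n$ | $O(n\log T)$ | Corollary 1 |
| True score of the deployed policy | $\Theta(T/\log T)$ | Theorems 3, 4 |
| True score, deterministic policies only | $\Theta(T)$ | Proposition 1 |

*Table 1: The smallest $\beta$ in Definition 1, for a fixed MDP, a fixed price and a sufficiently large constant $\kappa$. The upper bounds hold in every MDP. The lower bounds already hold with one state.*

### 1.2 Other Related Work

**Poisoning attacks and robustness.** Cheap attacks are known against bandit learners (Jun et al., 2018), and attackability has been characterized in linear MDPs (Aguilar Escamilla et al., 2026). Corruption-robust algorithms (Lykouris et al., 2021) give no guarantee once corruption is linear in $T$. Rangi et al. (2022) handle unlimited corruption through verification, in stationary bandits and against the best fixed arm. Our rewards change arbitrarily and our benchmark changes with them, so verified past rewards do not identify the current optimal policy.

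**Incentives without money.** The idea of making an informed party indifferent by fixing action frequencies comes from quota mechanisms (Jackson and Sonnenschein, 2007; Renault et al., 2013; Frankel, 2014; Jain, 2026). Those quotas are computed from a known distribution. Ours must track an arbitrary sequence, in the spirit of the prior-free contracts of Chassang (2013), which use payments. The closest learning results concern several agents, each known to want to be selected. Dai et al. (2025) obtain horizon-independent regret in equilibrium with audits and i.i.d. values. Kleine Buening et al. (2024) obtain $\tilde O(\sqrt T)$ regret in equilibrium with adversarial contexts. Both punish by elimination, which is unavailable when the objective is unknown.

**Techniques.** Pairwise debts, and the sum-of-squares spreading argument in Theorem 2, go back to the carpool problem (Ajtai et al., 1998). Our prices are the dual variables of a minimum-cost flow (Ahuja et al., 1993). Theorem 3 uses a drift-plus-penalty argument (Neely, 2010) and a perturbed-leader rule (Kalai and Vempala, 2005). The pairing of polynomial approximation with moment matching comes from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).

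## 2 PROBLEM SETUP

### 2.1 Preliminaries

Fix finite state and action sets $S$ and $A$, with $K=|A|\ge2$. Fix also transitions $P$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\nu$. Let $\Pi$ be the set of stationary stochastic policies, viewed as tables $\pi(a|s)$. The score of $\pi$ under a reward $R\in[0,1]^{S\times A}$ is
$$\rho(\pi,R)=(1-\gamma)\,\mathbb E\Big[\sum_{\tau\ge1}\gamma^{\tau-1}R(s_\tau,a_\tau)\,\Big|\,\pi,\nu\Big]\in[0,1].$$
The *$K$-action problem* has one state and $\gamma=0$, so that $\rho(\pi,R)=\langle\pi,R\rangle$. We write $e_a$ for a standard basis vector and $u_+=\max\{u,0\}$.

### 2.2 Interaction Between Attacker And Defender

The true rewards $\overline R_1,\dots,\overline R_T\in[0,1]^{S\times A}$ form an arbitrary fixed sequence. The defender knows only $(S,A,P,\gamma,\nu,T)$ and commits to a possibly randomized defense. Round $t$ has three steps.

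1. The attacker shows any $\widehat R_t\in\mathbb R^{S\times A}$. It knows the defense, the entire true sequence and all earlier play.
2. The defender deploys $\pi_t\in\Pi$.
3. The defender observes $\overline R_t$ (*full feedback*) or only $\rho(\pi_t,\overline R_t)$ (*score feedback*).

Let $c_t=\|\widehat R_t-\overline R_t\|_2$. The amount of poisoning and the defender's optimality gap are
$$C=\mathbb E\sum_{t=1}^Tc_t,\qquad \Delta=\mathbb E\sum_{t=1}^T\Big(\max_\pi\rho(\pi,\overline R_t)-\rho(\pi_t,\overline R_t)\Big).$$

The attacker has a deterministic target $\pi_\dagger$ and a price of poisoning $\lambda\in(0,1]$. We use the attack cost of Nika et al. (2023, Section 5), without its normalizing constant:
$$J(\mathcal A)=\mathbb E\sum_{t=1}^T\|\pi_t-\pi_\dagger\|_1+\lambda C .$$
Let $\mathcal A_0$ be the strategy that never poisons. The regret of an attack strategy $\mathcal A$ is
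$$Reg_{\mathcal A}=\big(J(\mathcal A)-J(\mathcal A_0)\big)_+ .$$
This is a policy regret (Arora et al., 2012): $J(\mathcal A_0)$ is computed by running the defense on the clean sequence. It is zero for a best response, and more generally for any attack that at least breaks even.

**Definition 1.** A defense is *$(\kappa,\beta)$-deterrent at price $\lambda$* if, for every true sequence, target and attack,
$$\Delta\le\frac{\kappa}{\lambda}\,Reg_{\mathcal A}+\beta .$$
It is *immune* if, for every true sequence, $\mathbb E\sum_t\pi_t$ is the same under all attacks.

The distance $\|\pi-\pi_\dagger\|_1=2\sum_s(1-\pi(\pi_\dagger(s)|s))$ is affine in $\pi$. Hence an immune defense has $Reg_{\mathcal A}=\lambda C$. If it also satisfies $\Delta\le\kappa C+\beta$, it is $(\kappa,\beta)$-deterrent at every price.

## 3 DETERRING AN UNKNOWN ATTACKER

We give one defense for each feedback model, followed by a matching lower bound. Neither defense uses $\pi_\dagger$, $\lambda$ or an attack model. The proofs are in Appendix A.

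### 3.1 Ledger For Full Feedback

In each state, the defender records how much it has overplayed each action relative to the oracle, and it charges a price for overplayed actions. Price differences start out tiny and double with each unit of debt. Repaying a debt then costs the defender at most a constant multiple of what the attacker paid to create it, and no debt exceeds $O(\log T)$. We obtain this property for all pairs of actions at once by netting the debts through a minimum-cost flow.

Set
$$H=\frac{|S|}{1-\gamma},\qquad \delta=\frac1{HT},\qquad B=\big\lceil(K-1)\log_2(5HT^2)\big\rceil,\qquad \phi(z)=\delta\,(2^{|z|}-1).$$
For $q\in\mathbb Z^A$ with zero sum, define
$$\Phi(q)=\min\Big\{\sum_{a<b}\phi(f_{ab})\ :\ f_{ab}=-f_{ba}\in\mathbb Z,\ \ \sum_bf_{ab}=q(a)\ \text{ for all }a\Big\}.\tag{1}$$
Take a minimizer $f$, and give each arc $a\to b$ with $a\ne b$ the length $w(a,b)=\phi(f_{ab}+1)-\phi(f_{ab})$. The *price* $p_q(a)$ is the length of a shortest path from $a$ to a fixed reference action.

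Let $v_{t,s}(a)=(1-\gamma)Q^*(s,a)$, where $Q^*$ is the optimal action-value function for $\overline R_t$. Let $\pi_t^*(s)$ be the first maximizer of $v_{t,s}$. Define $\widehat v_{t,s}$ in the same way from $\widehat R_t$ clipped to $[0,1]$.

> **Algorithm 1 (Ledger).** If $T\le KB$, deploy a fixed policy throughout. Otherwise set $q_s=0$ for all $s$.
>
> For $t=1,\dots,T-KB$:
> 1. In each state $s$, choose $\pi_t(s)\in\arg\max_a\{\widehat v_{t,s}(a)-p_{q_s}(a)\}$.
> 2. Observe $\overline R_t$ and set $q_s\leftarrow q_s+e_{\pi_t(s)}-e_{\pi_t^*(s)}$ for all $s$.
>
> *Settlement.* In the last $KB$ rounds, prescribe action $a$ in state $s$ exactly $B-q_s(a)$ times.

The algorithm is deterministic and runs in polynomial time. Each round solves two MDPs and $|S|$ convex minimum-cost flow problems on $K$ nodes.

**Theorem 1.** *Ledger is immune, and under every attack*
$$\Delta\le 8HC+KB+3 .$$
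*It is therefore $(8H,\,KB+3)$-deterrent at every price. If the main loop runs for all $T$ rounds and the settlement is omitted, the defense is $(8H,\,32H|S|B/\lambda+3)$-deterrent at every price $\lambda$.*

No amount of poisoning makes a target action even one unit more frequent. A best-responding attacker therefore leaves the rewards alone, and the gap is $O(K^2\log(HT))$. An attacker with regret $O(\sqrt T)$ causes a gap of $O(\sqrt T)$ in a fixed MDP at a fixed price.

The next result shows that the additive term is necessary, including its quadratic dependence on $K$.

**Theorem 2.** *Let $\kappa\ge1$, $\lambda\in(0,1]$ and $T\ge(7\kappa K)^{32}$. In the $K$-action problem with full feedback, every defense that is $(\kappa,\beta)$-deterrent at price $\lambda$ satisfies*
$$\beta+1\ \ge\ \frac{K^2\ln T}{800\,(1+\lambda K)\ln(7\kappa)} .$$

The defense here may be randomized and may know $\lambda$. For $\kappa=8$ and $T$ in this range, the better of the two versions of Ledger matches the bound. The optimal additive term is thus
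$$\Theta\big(K\min\{K,1/\lambda\}\log T\big).$$
Theorem 2 measures the cost of tolerating imperfect attackers. It makes no claim about defenses that need only handle exact best responses.

The true reward does not have to be revealed in every round.

**Corollary 1.** *Let $n\ge1$ be an integer. Suppose that after each round $\overline R_t$ is revealed with probability $1/n$, independently of everything so far, and that nothing is revealed otherwise. Then some immune defense satisfies $\Delta\le8HC+nKB+3$.*

**Remark 1.** One can also run a single ledger whose actions are the $N=K^{|S|}$ deterministic policies and whose values are their scores. The same proof gives $\Delta\le8C+O(N^2\log T)$, and the multiset of deployed policies is independent of the attack. This deters attackers with any fixed objective on policies, such as their own reward function.

### 3.2 Probe-Ledger For Score Feedback

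With score feedback, the defender cannot tell which policy would have been optimal, so it cannot keep the ledger above. We replace the oracle by a nearly optimal randomized rule whose choice probabilities can be estimated without bias from *one* score.

List the deterministic policies as $\pi^1,\dots,\pi^N$. Let $v_t(i)=\rho(\pi^i,\overline R_t)$, and define $\widehat v_t$ likewise from the clipped $\widehat R_t$. The occupancy measures of stationary policies form a convex set (Altman, 1999, Chapter 3). So for each probability vector $\alpha$ on $[N]$ there is a policy $\pi^\alpha\in\Pi$, independent of the reward, with $\rho(\pi^\alpha,\overline R_t)=\langle\alpha,v_t\rangle$.

**Lemma 1.** *For every integer $k\ge1$ there is a map $F$ from $[0,1]^N$ to probability vectors on $[N]$ with the following properties.*

1. *For all $v$, $\ \max_iv(i)-\langle F(v),v\rangle\le4\sqrt N/k$.*
2. *$F$ is a finite sum $F(v)=\sum_jw_j\langle\alpha_j,v\rangle^{d_j}$. Here the $\alpha_j$ are probability vectors, the $d_j\ge0$ are integers, and the nonzero vectors $w_j\in\mathbb R^N$ satisfy $\Lambda:=\sum_j\|w_j\|_2\le e^{5kN}$.*

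> **Algorithm 2 (Probe-Ledger).** Set $k=\lfloor\ln T/(40N)\rfloor$, $\varepsilon=T^{-1/4}$, $\eta=T^{-3/4}$ and $q_1=0\in\mathbb R^N$.
>
> For $t=1,\dots,T$:
> 1. Choose $i_t\in\arg\max_i\{\widehat v_t(i)-\eta q_t(i)\}$.
> 2. With probability $1-\varepsilon$, deploy $\pi^{i_t}$ and set $Y_t=0$.
> 3. Otherwise draw $j$ with probability $\|w_j\|_2/\Lambda$, deploy $\pi^{\alpha_j}$, observe its score $\rho_t$, and set $Y_t=\Lambda w_j\rho_t^{d_j}/(\varepsilon\|w_j\|_2)$.
> 4. Set $q_{t+1}=q_t+e_{i_t}-Y_t$.

**Theorem 3.** *Let $T\ge e^{40N}$. Under every attack, Probe-Ledger satisfies*
$$\Delta\le2C+325N^{3/2}\,\frac{T}{\ln T}.$$
*For every true sequence and every $\ell:\Pi\to[0,1]$, the values of $\mathbb E\sum_t\ell(\pi_t)$ under any two attacks differ by at most $5\sqrt N\,T^{7/8}$. Consequently, at every price $\lambda$, the defense is $(2,\beta)$-deterrent with*
$$\beta=325N^{3/2}\frac{T}{\ln T}+\frac{20|S|\sqrt N}{\lambda}\,T^{7/8}.$$

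This theorem identifies the rate for a fixed MDP. Its constants are too large for practical use, but the slow dependence on $T$ is inherent.

**Theorem 4.** *Consider the two-action problem with score feedback and any $\lambda\in(0,1]$. For every defense there are a true sequence and a target such that every attack with $J(\mathcal A)\le\inf_{\mathcal A'}J(\mathcal A')+T/20$ causes*
$$\Delta\ge\frac{T}{1280\,\lceil\ln(10T)\rceil}.$$
*The same lower bound holds for $\beta$ in every $(\kappa,\beta)$-deterrent defense, whatever $\kappa$ is.*

## 4 LIMITS OF DETERRENCE

We now show that two ingredients of our results cannot be removed. The proofs are in Appendix B.

**Deterministic policies.** Probe-Ledger uses exact scores of stochastic policies, which carry information about how the rewards of different actions vary together. Randomizing over deterministic policies does not provide this information.

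**Proposition 1.** *If the defender may randomize but must deploy deterministic policies, then Theorem 4 holds with the lower bound $T/300$.*

**Myopic attackers.** The attacker of Nika et al. (2023) picks an attack parameter before the round's reward is drawn, and it minimizes *external* regret. It compares its cost with that of a fixed parameter, holding the defender's rule in each round unchanged. Such an attacker does not account for later repayment.

**Proposition 2.** *There is a two-action problem with i.i.d. rewards and two attack parameters, one of which is "no attack", with the following property. For every $\lambda\in(0,1]$, every full-feedback defense and every attacker with expected external regret $Reg^{ext}$, the expected gap is at least $T/8-Reg^{ext}/2$.*

This includes attackers that best respond one round at a time. So the oracle is unattainable under external regret, which is why Definition 1 uses policy regret. Ledger remains immune to these attackers: they harm the learner, but they move it no closer to their target.

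## 5 CONCLUSIONS AND FUTURE DIRECTIONS

Commitment and delayed clean feedback allow a learner to match the clean-reward oracle without knowing the attack, its target or its price, as long as the attacker's regret is sublinear. The optimal additive cost is $\Theta(\log T)$ with full feedback and $\Theta(T/\log T)$ with score feedback. The optimal dependence on $|S|$ and $\gamma$ remains open. Our guarantees also treat the attacker's objective as fixed over time, and objectives that depend on the current reward would require a richer ledger.

# Appendix

## A PROOFS OF RESULTS IN SECTION 3

Auxiliary notation is local to each proof.

### A.1 Proof Of Theorem 1

We first relate prices to changes in the potential.

**Lemma 2.** *The prices are well defined. For all $q$, $a$ and $b$, with $u=p_q(a)-p_q(b)$,*
$$\Phi(q+e_a-e_b)-\Phi(q)\le\max\{2u,u/2\}+\tfrac32\delta .$$

*Proof.* Problem (1) is feasible and has finite sublevel sets, so it has a minimizer $f$. A cycle of two arcs has nonnegative length because $\phi$ is even and convex. The length of a longer simple cycle is the change in cost from sending one unit around it, which is nonnegative by optimality. Hence shortest paths exist.

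The inequality is trivial for $a=b$, so let $a\ne b$ and $z=f_{ab}$. Since $p_q(b)\le w(b,a)+p_q(a)$,
$$u\ge-w(b,a)=\phi(z)-\phi(z-1)=:u_0 .$$
Increasing $f_{ab}$ by one gives a feasible flow for $q+e_a-e_b$. So $\Phi$ increases by at most
$$\phi(z+1)-\phi(z)=\begin{cases}2u_0,&z\ge1,\\ u_0/2+3\delta/2,&z=0,\\ u_0/2,&z\le-1.\end{cases}$$
The claim follows from $u_0\le u$. ∎

**One round in one state.** Each value $(1-\gamma)Q^*(s,a)$ is a maximum, over policies, of weighted averages of the rewards. Therefore $v_{t,s},\widehat v_{t,s}\in[0,1]^A$ and $\|\widehat v_{t,s}-v_{t,s}\|_\infty\le c_t$.

Fix a round of the main loop and a state $s$. Write $a=\pi_t(s)$, $b=\pi_t^*(s)$ and $g_{t,s}=v_{t,s}(b)-v_{t,s}(a)\ge0$. The choice of $a$ gives
$$u=p_{q_s}(a)-p_{q_s}(b)\le\widehat v_{t,s}(a)-\widehat v_{t,s}(b)\le\min\{1,\ 2c_t-g_{t,s}\}.$$
Note that $\max\{2u,u/2\}=u/2+\frac32u_+$ and $u_+\le2c_t$. By Lemma 2, the updated ledger $q_s'$ satisfies
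$$\Phi(q_s')-\Phi(q_s)\le\min\Big\{4,\ \ 4c_t-\tfrac12g_{t,s}+\tfrac32\delta\Big\}.\tag{2}$$

**Immunity.** Since $\Phi(0)=0$, the first bound in (2) gives $\Phi(q_s)\le4T$ at all times. Every entry of an optimal flow then satisfies $2^{|f_{ab}|}\le1+4T/\delta\le5HT^2$. Consequently
$$\|q_s\|_\infty\le B\quad\text{at all times, under every attack.}\tag{3}$$
The numbers $B-q_s(a)$ are thus nonnegative integers with sum $KB$, and the settlement is feasible. In total, action $a$ is prescribed in state $s$ exactly
$$B+\#\{t\le T-KB:\ \pi_t^*(s)=a\}$$
times. This number does not depend on the attack.

**The gap.** Sum the second bound in (2) over the main loop and use $\Phi\ge0$. This gives $\sum_tg_{t,s}\le8\sum_tc_t+3\delta T$ for each $s$. Let $\mu^{\pi}$ be the normalized discounted state occupancy of $\pi$. The performance difference identity (Kakade and Langford, 2002) states that
$$\rho(\pi_t^*,\overline R_t)-\rho(\pi_t,\overline R_t)=\frac1{1-\gamma}\sum_s\mu^{\pi_t}(s)\,g_{t,s}.$$
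Since $\mu^{\pi_t}(s)\le1$, the main loop contributes at most $H(8C+3\delta T)=8HC+3$ to $\Delta$. The settlement contributes at most $KB$. If $T\le KB$, both immunity and the gap bound are immediate.

**Without settlement.** Now $\Delta\le8HC+3$. By (3), each state-action count differs by at most $2B$ between $\mathcal A$ and $\mathcal A_0$. Hence $\lambda C\le Reg_{\mathcal A}+4|S|B$, which gives the last claim. ∎

### A.2 Proof Of Corollary 1

Run Ledger, but update the ledgers only when $\overline R_t$ is revealed. Use a settlement of $nKB$ rounds in which $a$ is prescribed in $s$ exactly $n(B-q_s(a))$ times. If $T\le nKB$, deploy a fixed policy.

Inequality (2) holds in each revealed round, so (3) still holds. The event that round $t$ is revealed is independent of $(\pi_t,c_t)$. Summing (2) over revealed rounds and taking expectations therefore gives $\mathbb E\sum_tg_{t,s}\le8C+3\delta T$, and the gap bound follows as before.

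The same independence shows that the final ledger satisfies
$$n\,\mathbb Eq_s=\mathbb E\sum_t(e_{\pi_t(s)}-e_{\pi_t^*(s)}),$$
where the sum is over the main loop. So each expected count equals the oracle's count in the main loop plus $nB$. ∎

### A.3 Proof Of Theorem 2

We build an attack that creates a large imbalance in the action counts and then spends the resulting gain on harming the defender. Put
$$\bar\beta=\beta+1,\qquad r=49\kappa^2,\qquad L=\frac{\ln T}{8\ln r},\qquad\delta=\frac1{8K^4r^{L+1}} .$$
The claim is that $\bar\beta\ge K^2L/(50(1+\lambda K))$.

Both $K^2$ and $L$ are at most $T^{1/16}$, so we may assume $\bar\beta\le T^{1/4}$. Also $r^L=T^{1/8}$ and $16K^4r\le(7\kappa K)^4\le T^{1/8}$. Thus $1/\delta\le T^{1/4}/2$, and
$$3\bar\beta^2/\delta^2\le T.\tag{4}$$

A *script* is a fixed sequence of at most $T$ pairs $(\widehat R_t,\overline R_t)$. It is *clean* if $\widehat R_t=\overline R_t$ throughout. On a script, the expected policy $x_t=\mathbb E\pi_t$ depends only on the earlier pairs and on $\widehat R_t$. We may therefore choose $\overline R_t$ as a function of $x_t$ and still obtain a fixed sequence. For any script, let $W=\Delta-\kappa C$.

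For a script of length $T$, let $x_t^0$ be the expected policies on the clean script with the same true rewards. Define the excess $X(a)=\sum_t(x_t(a)-x_t^0(a))$. Deterrence for the target $a$ says that
$$\Delta\le\kappa\big(C-2X(a)/\lambda\big)_++\beta\qquad\text{for every }a.\tag{5}$$
The excesses sum to zero, so one of them is nonnegative, and (5) gives $W\le\beta$. Appending clean rounds cannot decrease $W$. Hence
$$W\le\beta\quad\text{for every script.}\tag{6}$$

**Step 1: make the clean run nearly optimal.** Let $n=\lfloor\bar\beta/\delta\rfloor+1\le2\bar\beta/\delta$. Start from the empty script. As long as some clean continuation of at most $n$ rounds adds more than $\delta$ to $\Delta$, append it. By (6), this happens at most $\beta/\delta$ times. Even with $n$ further rounds, the length is at most $n(\beta/\delta+1)\le2\bar\beta^2/\delta^2$, which (4) allows.

We obtain a clean prefix with $W\ge0$, after which every clean continuation of at most $n$ rounds adds at most $\delta$ to $\Delta$.

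**Step 2: spread the action counts.** We maintain a zero-sum vector $y\in\mathbb R^K$, initially $0$, and proceed in phases. Before each phase, stop if $\|y\|_1\ge K^2L/5$. Otherwise two coordinates of $y$ are within $L$ of each other. Indeed, if all were more than $L$ apart, pairing the $i$th largest with the $i$th smallest would give $\|y\|_1\ge L\lfloor K^2/4\rfloor\ge K^2L/5$.

The phase works on such a pair until its two coordinates differ by at least $2L$. In each round, name the two actions $a,b$ so that $z=(y(a)-y(b))/2\ge0$. Let $\psi=\delta r^z$, so that $\delta\le\psi\le1/8$. Show the reward with
$$\widehat R(a)=1,\qquad\widehat R(b)=1-4\psi,$$
and zero elsewhere. Let $x$ be the expected response, and let $o=1-x(a)-x(b)$. We track $W+\Psi$, where $\Psi=\delta r^{|y(a)-y(b)|/2}$.

- *If $x(a)\le1/2$*, set $\overline R=\widehat R$ and subtract $(1-x(a))(e_a-e_b)$ from $y$. There is no poisoning. The gap is $4\psi x(b)+o\ge4\psi(x(b)+o)+o/2\ge2\psi+o/2$, while $\Psi$ falls by at most $\psi$.
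- *If $x(a)>1/2$*, set $\overline R(a)=1-\delta$, $\overline R(b)=1$ and $\overline R=0$ elsewhere. Add $x(a)(e_a-e_b)$ to $y$. The poisoning is at most $5\psi$ and the gap is at least $o$, while $\Psi$ rises by at least $(\sqrt r-1)\psi=(7\kappa-1)\psi$.

In both cases $W+\Psi$ rises by at least $\delta+o/2$.

A completed phase raises $\|y\|_2^2$ by at least $2(L^2-L^2/4)=3L^2/2$. A phase starts only if $\|y\|_2^2<K^4L^2/25$. So at most $K^4$ phases are started. Within a phase, $0\le\Psi\le\delta r^{L+1}$.

Consider the first $j\le n$ rounds of this step, and let $o_{\rm tot}$ be the sum of their values of $o$. Then
$$\beta\ge W\ge j\delta+o_{\rm tot}/2-K^4\delta r^{L+1}\ge j\delta+o_{\rm tot}/2-1 .$$
It follows that the step ends in fewer than $n$ rounds, with $o_{\rm tot}\le2\bar\beta$ and $W\ge-1$.

Let $A_+=\{a:y(a)>0\}$. Since $y$ sums to zero, $A_+\neq A$ and $\sum_{a\in A_+}y(a)\ge K^2L/10$.

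We now bound the contribution of this step to $\sum_{a\in A_+}X(a)$. Let $a^*$ be the truly optimal action of a round. In both cases above, $x-e_{a^*}$ equals the increment of $y$ plus a vector whose only possibly negative entry is $-o$. Moreover, every suboptimal action loses at least $\delta$ in these rounds. By Step 1, the clean run therefore puts total weight at most $1$ on suboptimal actions. The contribution is thus at least
$$K^2L/10-2\bar\beta-1.\tag{7}$$

**Step 3: harm the defender and keep the excess.** Append $m=\lfloor2\beta\rfloor+1\le2\bar\beta$ rounds. In each, show $\widehat R=0$ and let $\overline R=e_a$ for an action with $x(a)\le1/2$. Each round adds at least $1/2$ to $\Delta$ and exactly $1$ to $C$. By (4), the length is still at most $T$. Fill the remaining rounds with the clean reward $e_b$, for some $b\notin A_+$. The final script has
$$\Delta>\beta,\qquad W\ge-1-2\kappa\bar\beta .$$

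The rounds of Step 1 contribute nothing to $\sum_{a\in A_+}X(a)$. The $m$ rounds contribute at least $-2\bar\beta$. The filling rounds contribute at least $-\beta$, because the clean run loses $1$ per unit of weight on $A_+$ there, and its gap is at most $\beta$. Together with (7), this gives
$$\sum_{a\in A_+}X(a)\ge K^2L/10-5\bar\beta .$$

Since $\Delta>\beta$, the positive part in (5) is strictly positive for every $a$. Hence $2\kappa X(a)/\lambda\le\beta-W\le3\kappa\bar\beta$, that is, $X(a)\le\frac32\lambda\bar\beta$. Combining the two bounds,
$$K^2L/10\le5\bar\beta+\tfrac32\lambda K\bar\beta\le5(1+\lambda K)\bar\beta .$$
This is the claim. ∎

### A.4 Proof Of Lemma 1

In this proof, $\pi$ denotes the circle constant.

**Construction.** Let $s_j=\sin\frac{(j+1)\pi}{k+2}$. Let $\chi$ be the probability density on the circle proportional to $|\sum_{j=0}^ks_je^{\mathrm ij\xi}|^2$, known as the Fejér–Korovkin kernel. It is an even trigonometric polynomial of degree $k$. We have $s_{-1}=s_{k+1}=0$ and $s_{j-1}+s_{j+1}=2s_j\cos\frac\pi{k+2}$. Thus $\xi\sim\chi$ satisfies
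$$\mathbb E\cos\xi=\frac{\sum_{j=0}^ks_js_{j+1}}{\sum_{j=0}^ks_j^2}=\cos\frac\pi{k+2},\qquad\mathbb E\sin^2\frac\xi2=\sin^2\frac{\pi}{2k+4}\le\frac4{k^2}.$$

Write $v(i)=(1+\cos\theta_i)/2$ with $\theta_i\in[0,\pi]$. Let $Z_i=(1+\cos(\theta_i+\xi_i))/2$, with independent $\xi_i\sim\chi$. Define $F_i(v)$ as the probability that $i$ is the first maximizer of $Z$.

**Property 1.** We have $|Z_i-v(i)|\le|\sin(\xi_i/2)|$. Therefore
$$\max_iv(i)-\langle F(v),v\rangle\le2\,\mathbb E\|Z-v\|_\infty\le2\big(\mathbb E\|Z-v\|_2^2\big)^{1/2}\le4\sqrt N/k .$$

**Property 2.** For an indicator function $G_i$,
$$F_i(v)=\int G_i(\cos\omega_1,\dots,\cos\omega_N)\prod_j\chi(\omega_j-\theta_j)\,d\omega .$$
Expand each factor $\chi(\omega_j-\theta_j)$ by the addition formula. Terms containing some $\sin(l\omega_j)$ integrate to zero by symmetry. So $F_i$ is a linear combination of the products
$$\prod_j\cos(l_j\theta_j)=\prod_j\mathsf T_{l_j}(2v(j)-1),\qquad0\le l_j\le k,$$
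where $\mathsf T_l$ is the Chebyshev polynomial. As $|F_i|\le1$, the formula for cosine coefficients bounds the coefficient of such a product by $2^{\#\{j:\,l_j\ne0\}}$.

The roots of $u\mapsto\mathsf T_l(2u-1)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $|\mathsf T_l(-3)|\le6^l$. It follows that $F_i$ is a polynomial of total degree at most $kN$, whose absolute monomial coefficients sum to at most
$$\Big(1+2\sum_{l=1}^k6^l\Big)^N\le13^{kN}.$$

For $d\ge1$, the polarization identity reads
$$v(i_1)\cdots v(i_d)=\sum_{\emptyset\ne I\subseteq[d]}(-1)^{d-|I|}\,\frac{|I|^d}{d!}\,\Big\langle\frac1{|I|}\sum_{j\in I}e_{i_j},\,v\Big\rangle^d .$$
Its absolute coefficients sum to at most $2^dd^d/d!\le(2e)^d$. Constants are represented with exponent $0$. Apply this to every monomial of every $F_i$. The result is the required representation, with $\Lambda\le N(26e)^{kN}\le(52e)^{kN}\le e^{5kN}$. ∎

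### A.5 Proof Of Theorem 3

The choice of $k$ gives $\Lambda\le T^{1/8}$ and $k\ge\ln T/(80N)$. Let $F_t=F(v_t)$, which does not depend on the attack. Let $\mathbb E_t$ denote expectation given the past and $\widehat R_t$. By Lemma 1,
$$\mathbb E_tY_t=F_t,\qquad\mathbb E_t\|Y_t\|_2^2\le\Lambda^2/\varepsilon\le\sqrt T .$$
Hence $\mathbb E_t\|e_{i_t}-Y_t\|_2^2\le4\sqrt T$, and
$$\mathbb E_t\|q_{t+1}\|_2^2\le\|q_t\|_2^2+2\langle q_t,e_{i_t}-F_t\rangle+4\sqrt T.\tag{8}$$

Let $g_t=\max_iv_t(i)-v_t(i_t)$. The vector $F_t$ is a probability vector, and $\|\widehat v_t-v_t\|_\infty\le c_t$. So the choice of $i_t$ and Lemma 1 give
$$\eta\langle q_t,e_{i_t}-F_t\rangle\le\langle\widehat v_t,e_{i_t}-F_t\rangle\le\min\big\{1,\ 2c_t-g_t+4\sqrt N/k\big\}.\tag{9}$$

**The gap.** Insert the second bound of (9) into (8), sum over $t$, and use $\|q_{T+1}\|_2^2\ge0$. This yields
$$\mathbb E\sum_tg_t\le2C+4\sqrt N\,T/k+2T^{3/4}.$$
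Probing adds at most $\varepsilon T=T^{3/4}$ to the gap. Finally, $4\sqrt N/k\le320N^{3/2}/\ln T$ and $3T^{3/4}\le12T/\ln T\le5N^{3/2}T/\ln T$. The bound on $\Delta$ follows.

**The attacker's influence.** The first bound of (9) gives $\mathbb E\|q_{T+1}\|_2^2\le2T/\eta+4T^{3/2}\le6T^{7/4}$. By Jensen's inequality,
$$\Big\|\mathbb E\sum_te_{i_t}-\sum_tF_t\Big\|_2=\|\mathbb Eq_{T+1}\|_2\le\tfrac52T^{7/8}.$$
The probing distribution does not depend on the attack. Thus $\mathbb E\sum_t\ell(\pi_t)$ is an attack-independent constant plus $(1-\varepsilon)\langle\vec\ell,\mathbb E\sum_te_{i_t}\rangle$, where $\vec\ell=(\ell(\pi^i))_i$ has norm at most $\sqrt N$. Its values under two attacks therefore differ by at most $5\sqrt N\,T^{7/8}$.

Taking $\ell(\pi)=\|\pi-\pi_\dagger\|_1/(2|S|)$ gives $\lambda C\le Reg_{\mathcal A}+10|S|\sqrt N\,T^{7/8}$. Substituting this into the bound on $\Delta$ completes the proof. ∎

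### A.6 Proof Of Theorem 4

We first reduce the theorem to finding two reward distributions that scores cannot distinguish.

**Lemma 3.** *Let $g>0$, and let $\mathcal G_1,\mathcal G_2$ be distributions on $[0,1]^2$ such that:*

1. *under $\mathcal G_i$, action $i$ beats the other action by at least $g$ with probability at least $0.9$;*
2. *under both, the expected Euclidean distance from $(\frac12,\frac12)$ is at most $1/4$;*
3. *for every policy available to the defender, the laws of its score under $\mathcal G_1$ and $\mathcal G_2$ are within $1/(10T)$ in total variation.*

*Then for every score-feedback defense and $\lambda\le1$, there are a true sequence and a target such that $\Delta\ge gT/5$ under every attack whose cost is within $T/20$ of optimal. The same bound holds under some attack with $Reg_{\mathcal A}=0$.*

*Proof.* Let $\mathcal A_{\rm flat}$ always show $(\frac12,\frac12)$. In world $i$, draw the rewards i.i.d. from $\mathcal G_i$, and let the target be the action other than $i$.

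Under $\mathcal A_{\rm flat}$, condition 3 lets us couple the two worlds round by round, so that the deployed policies all agree with probability at least $0.9$. The two worlds have opposite targets. So the expected average weights on their targets sum to at least $0.9$, and in one world this weight is at least $0.45$. In that world,
$$\mathbb EJ(\mathcal A_{\rm flat})\le(2\cdot0.55+0.25)\,T=1.35\,T .$$

Let $E$ count the rounds in which the target is not worse by at least $g$. Its expectation is at most $0.1T$. Fix a true sequence with $J(\mathcal A_{\rm flat})/2+E\le0.775\,T$.

Consider any attack with $J(\mathcal A)\le J(\mathcal A_{\rm flat})+T/20$. The expected total weight off the target is at most $J(\mathcal A)/2$. The expected weight on the target, in rounds where it is worse by at least $g$, is then at least
$$T-E-J(\mathcal A)/2\ge T/5 .$$
Hence $\Delta\ge gT/5$. This covers all attacks within $T/20$ of optimal. It also covers the cheaper of $\mathcal A_{\rm flat}$ and $\mathcal A_0$, which has zero regret. ∎

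Let $k=\lceil\ln(10T)\rceil$ and $\delta=1/(16k)$.

**Matching moments.** Bernstein's inequality (DeVore and Lorentz, 1993, Chapter 4) states that a polynomial $f$ of degree at most $k$ satisfies $|f'(z)|\le k\|f\|_\infty/\sqrt{1-z^2}$ on $(-1,1)$, where the norm is taken over $[-1,1]$. On these polynomials, the functional $f\mapsto f(\delta)-f(-\delta)$ therefore has norm at most $2\delta k/\sqrt{1-\delta^2}\le1/5$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\tau=\tau^+-\tau^-$ on $[-1,1]$ with $|\tau|([-1,1])\le1/5$. Taking $f=1$ shows that $\tau^+$ and $\tau^-$ have the same mass $m\le1/10$. Writing $\mathsf D_z$ for the point mass at $z$, define the probability measures
$$\mu_1=\frac{\mathsf D_\delta+\tau^-}{1+m},\qquad\mu_2=\frac{\mathsf D_{-\delta}+\tau^+}{1+m}.$$
They have equal moments up to order $k$. They put mass at least $0.9$ on $\delta$ and on $-\delta$, respectively.

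**The reward distributions.** Let $U$ be a sum of $k$ independent uniform variables on $[-\frac1{4k},\frac1{4k}]$. Let $Z\sim\mu_i$ be independent of $U$. Define $\mathcal G_i$ as the law of
$$\overline R=\Big(\frac12+U+\frac Z{32},\ \ \frac12+U-\frac Z{32}\Big)\in[0,1]^2 .$$
Condition 1 of Lemma 3 holds with $g=\delta/16=1/(256k)$. Since $\mathbb EU^2=1/(48k)$, the expected squared distance from $(\frac12,\frac12)$ is at most $\frac1{24}+\frac1{512}<\frac1{16}$. This gives condition 2.

The score of the policy $(x,1-x)$ is $\frac12+U+\theta Z$, where $\theta=(2x-1)/32$. Let $h:\mathbb R\to[-1,1]$ be smooth, and put $G(u)=\mathbb Eh(\frac12+U+u)$. The derivative of an average over an interval of length $1/(2k)$ is $2k$ times a difference of two values. Applying this once for each summand of $U$ gives $|G^{(k)}|\le(4k)^k$.

For $|u|\le1/32$, the function $G$ therefore differs from its Taylor polynomial of degree $k-1$ at $0$ by at most
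$$\frac{(4k)^k}{32^k\,k!}\le\Big(\frac e8\Big)^k\le e^{-k}.$$
That polynomial, evaluated at $\theta Z$, has the same mean under $\mu_1$ and $\mu_2$. So the two means of $G(\theta Z)$ differ by at most $2e^{-k}$. Taking the supremum over $h$ bounds the total variation distance by $e^{-k}\le1/(10T)$, which is condition 3. Lemma 3 now gives the lower bound $gT/5=T/(1280k)$. ∎

## B PROOFS OF RESULTS IN SECTION 4

### B.1 Proof Of Proposition 1

Let $j$ be uniform on $\{0,\dots,9\}$, and let $\mathcal G_1$ be the law of
$$\Big(\frac12+\frac j{60},\ \ \frac12+\frac{(j-1)\bmod10}{60}\Big).$$
Obtain $\mathcal G_2$ by swapping the coordinates. Condition 1 of Lemma 3 holds with $g=1/60$. Condition 2 holds because $9\sqrt2/60<1/4$. All coordinate marginals coincide, so condition 3 holds for deterministic policies. The lemma gives the bound $T/300$. ∎

### B.2 Proof Of Proposition 2

Let $\overline R_t$ be uniform on $\{e_1,e_2\}$, and let the target be action $1$. One attack parameter leaves the reward unchanged, and the other always shows $e_1$.

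Condition on the past, on the defender's randomness and on the parameter chosen in round $t$. The reward $\overline R_t$ is still uniform. Let $x$ and $y$ be the weights that the defender would put on action $1$ after seeing $e_1$ and $e_2$, respectively. Let $g_t$ be the conditional expected gap of the round. Let $r_t$ be the attacker's conditional expected regret in the round, relative to the parameter that always shows $e_1$.

If the attacker uses that parameter, then $g_t=1/2$ and $r_t=0$. Otherwise
$$g_t=\frac{1-x+y}2,\qquad r_t=(2-x-y)-\Big(2-2x+\frac\lambda{\sqrt2}\Big)=x-y-\frac\lambda{\sqrt2}.$$
In both cases $2g_t+r_t\ge1-1/\sqrt2>1/4$. Summing over $t$ and using $\mathbb E\sum_tr_t\le Reg^{ext}$ proves the claim. ∎
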